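\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Beyond Equal Treatment of Equals: Weak Envy-Freeness and Ordinal
Efficiency under General Upper Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\textbf{Abstract}
\end{center}

We study lotteries over multi-unit assignments when agents have strict
preferences over a listed set of bundles and general upper-bound constraints
are accessible only through feasibility queries. Okumura (2025) constructs in
polynomial time an ordinally efficient lottery that treats equals equally. We
strengthen its fairness guarantee. Partition the groups of equals into classes
of agents whom the constraints treat symmetrically, and let $d$ be the number of
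groups minus the number of classes. For every fixed $d$, we construct in
polynomial time an ordinally efficient lottery that treats equals equally and is
also weakly envy-free within each class. Okumura's theorem is the case $d=0$. Up
to a logarithmic factor, the number of queries grows as the $d$th power of the
number of agents, and we prove that this exponent is optimal. In particular, no
polynomial method exists when $d$ is unbounded. Full stochastic-dominance
envy-freeness, combined with ordinal efficiency, requires exponentially many
queries already with two groups.

\newpage

\section{Introduction}

This paper asks how much fairness can be combined with ordinal efficiency (OE)
when the designer knows little about the constraints. Agents receive bundles of
indivisible objects and rank the bundles strictly. The constraints are general
upper bounds, meaning that taking objects away never destroys feasibility. The
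designer can check whether a proposed assignment is feasible, but has no
description of the set of feasible lotteries.

Okumura (2025, Theorem 2) shows that, in this setting, OE and equal treatment of
equals (ETE) can be obtained together in polynomial time. His method runs serial
dictatorship with equals placed next to each other, and then permutes the
bundles at random within each group of equals. The resulting lottery is fair
within groups and dictatorial across them. Two agents may differ in nothing but
a detail of their rankings, and yet one of them may receive a lottery that she
considers worse than the other's under every utility function consistent with
her ranking.

Weak envy-freeness rules out exactly this. We require it within \emph{classes}.
A class is a union of groups whose members the constraints treat symmetrically,
and among whom the designer wants no preferential treatment. Agents in different
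classes are not compared, so affirmative action remains possible. If there are
$N$ groups and $K$ classes, we let $d=N-K$. Thus $d=0$ means that only equals
are compared, and a single class with $N$ different rankings has $d=N-1$.

We obtain three results. First, for every fixed $d$, a lottery satisfying OE,
ETE and weak envy-freeness within classes can be computed in polynomial time
(Theorem 1). The numbers of agents, bundles and classes are unrestricted. The
lottery is in fact envy-free within classes and Pareto efficient for explicit
utility functions that represent the rankings. With $\left\vert A\right\vert$
agents, the number of feasibility queries is of order $\left\vert A\right\vert
^{d}\log \left\vert A\right\vert$, times a factor that depends only on the
numbers of groups and bundles and is polynomial in them for fixed $d$. When
$d=0$, the method returns Okumura's lottery.

Second, the exponent $d$ cannot be lowered. For every class structure, any
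method that attains OE and weak envy-freeness needs a number of queries of order
$\left\vert A\right\vert ^{d}$, even if it may randomize and need not satisfy
ETE (Theorem 2). Our method is not polynomial when $d$ grows with the problem,
and this result shows that no method is.

Third, weak envy-freeness cannot be replaced by envy-freeness in the sense of
stochastic dominance. Together with OE, the latter needs a number of queries of
order $2^{\left\vert A\right\vert /2}$ even when there are only two groups, so
that $d=1$ (Theorem 3).

The idea behind Theorem 1 is as follows. Efficient and envy-free lotteries can
be found by adjusting the weights in a weighted sum of utilities. With
feasibility queries alone, however, maximizing such a sum takes exponential time
in general. Since our requirements are ordinal, we are free to choose the
utilities. We let them decrease geometrically, at a different rate for each
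group in a class. The rates are chosen so that, \emph{whatever the weights are},
the terms of the weighted sum are of widely different sizes with at most $d$
exceptions. Every maximizer is then found by a greedy procedure that guesses
only $d$ numbers.

\section{Related Literature}

Our model and the ETE reassignment are taken from Okumura (2025). To our
knowledge, his Theorem 2 is the strongest fairness guarantee previously obtained
together with OE in polynomial time from feasibility queries alone.

Bogomolnaia and Moulin (2001) define OE and the two notions of envy-freeness
used here. With unit demand and simple capacities, their probabilistic serial
rule satisfies all three. Balbuzanov (2022) and Aziz and Brandl (2022) extend
the rule to general constraints and obtain OE and ETE. These extensions work
with linear descriptions of the feasible lotteries, which may be exponentially
large. Moreover, Example 1 below shows that the rule of Aziz and Brandl need not
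be weakly envy-free, even between two agents who face the same constraints.
Nguyen et al. (2016) obtain envy-freeness for bundles of bounded size by
allowing capacities to be exceeded. We keep feasibility exact.

The \emph{existence} of an efficient and envy-free lottery is not new. For given
utilities, Cole and Tao (2021) prove it whenever the feasible assignments are
closed under swapping bundles, using a fixed-point argument in the tradition of
Varian (1974). See Vakarova (2026) and Echenique et al. (2026) for recent
existence results. Our Lemma 4 adapts the argument of Cole and Tao to groups and
classes. Caragiannis et al. (2023) compute such a lottery in polynomial time
when the number of agents is constant and the admissible partitions into bundles
are listed in the input. The last step of our method, a search through the faces
of the Pareto frontier, follows their approach. Our contribution is the choice
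of utilities in Lemmas 2 and 3. It produces a short list that suffices for this
search, although the number of agents is unbounded and the feasible set is
hidden. Envy-freeness for some utilities consistent with the rankings is known
as possible envy-freeness; see Aziz et al. (2015).

Kawase et al. (2022) also study constraints given by feasibility queries, and
show that finding an efficient and envy-free lottery can be NP-hard with two
agents. They define dominance over single items and do not list the bundles, so
their problem differs from ours. Our lower bounds hide one feasible
configuration among many candidates. This device is standard for oracle
problems; see Jensen and Korte (1982).

\section{Model}

Let $A$ be a finite set of agents and $O$ a finite set of object types. Let
$X\subseteq \mathbb{Z}_{+}^{\left\vert O\right\vert }$ be a finite set of
bundles that contains the empty bundle $\mathbf{0}$, and write $m=\left\vert
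X\right\vert$. A \textbf{pure assignment} $y$ gives a bundle $y_{a}\in X$ to
each agent $a$. The set of feasible pure assignments is a non-empty set $Y$. It
satisfies the \textbf{general upper bounds constraint} if $y\in Y$ and $0\leq
y^{\prime }\leq y$ imply $y^{\prime }\in Y$ for every integer matrix $y^{\prime
}$.

The agents are partitioned into \textbf{groups of equals} $A_{1},\cdots ,A_{N}$.
The index set $\left\{ 1,\cdots ,N\right\}$ is in turn partitioned into
\textbf{classes} $I_{1},\cdots ,I_{K}$. An agent belongs to the class of her
group. We let
\begin{equation*}
d=N-K=\sum_{k=1}^{K}\left( \left\vert I_{k}\right\vert -1\right) ,\qquad
r=\max_{k}\left\vert I_{k}\right\vert \leq d+1.
\end{equation*}
Two assumptions are maintained throughout.

\begin{description}
\item[Assumption 1] All members of $A_{n}$ have the same strict preference order
$\succ _{n}$ over $X$.

\item[Assumption 2] Exchanging the bundles of two agents in the same class
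preserves feasibility.
\end{description}

When every class consists of one group, these are the assumptions of Okumura
(2025).

A \textbf{(probabilistic) assignment} $\sigma$ is a lottery over $Y$. It gives
each agent a distribution over $X$. A distribution $p$ \textbf{dominates}
$p^{\prime }$ for an agent if, for each $x\in X$, the probability of a bundle
that she ranks at least as high as $x$ is no smaller under $p$ than under
$p^{\prime }$. The dominance is \textbf{strict} if $p\neq p^{\prime }$. An
assignment is \textbf{ordinally efficient (OE)} if no other assignment gives
every agent a dominating distribution and some agent a strictly dominating one.
Every pure assignment in the support of an OE assignment is Pareto efficient,
since otherwise it could be replaced by a Pareto improvement.

We consider three fairness notions. An assignment satisfies \textbf{ETE} if
members of the same group have the same distribution. It is \textbf{weakly
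envy-free} if no agent's distribution is strictly dominated, for her, by that of
another agent in her class. It is \textbf{SD-envy-free} if each agent's
distribution dominates, for her, that of every agent in her class.

The \textbf{ETE reassignment} $\epsilon \left( \sigma \right)$ draws a pure
assignment from $\sigma$ and then permutes the bundles uniformly at random
within each group. For $y\in Y$, let $c_{nx}\left( y\right)$ be the number of
members of $A_{n}$ who receive $x$. We call $c\left( y\right)$ the \textbf{count
vector} of $y$, and write $C=\left\{ c\left( y\right) \mid y\in Y\right\}$.
Under $\epsilon \left( \sigma \right)$, each member of $A_{n}$ receives $x$ with
probability
\begin{equation}
p_{n}\left( x\right) =\frac{1}{\left\vert A_{n}\right\vert }\sum_{y\in Y}\sigma
\left( y\right) c_{nx}\left( y\right) .  \label{marg}
\end{equation}
Hence $\epsilon \left( \sigma \right)$ satisfies ETE (Okumura 2025, Lemma 1),
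and its distributions depend only on the lottery over $C$ induced by $\sigma$.

The next example shows that existing methods are not weakly envy-free.

\subsubsection*{Example 1}

There are two agents, who form two groups in one class.

First, suppose that at most one agent can be served, and that the rankings are
$o_{1},o_{2},\mathbf{0}$ and $o_{2},o_{1},\mathbf{0}$. Under either priority
list, Okumura's method gives nothing to the second agent in the list. The other
agent's distribution then strictly dominates hers.

Second, suppose that there are two copies of a single object type, and identify
a bundle with its number of copies. The rankings are $1,2,0$ for $a_{1}$ and
$2,1,0$ for $a_{2}$. The efficient pure assignments are $\left( 1,1\right)$ and
$\left( 0,2\right)$. Random serial dictatorship selects each with probability
$1/2$. So does the eating rule of Aziz and Brandl (2022) applied to bundles,
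because the two first choices are incompatible. For $a_{1}$, the distribution of
$a_{2}$ then strictly dominates her own. Indeed, $\left( 1,1\right)$ is the only
weakly envy-free OE assignment.

\bigskip

As in Okumura (2025), the input lists the agents, the bundles and the preference
orders. It also lists the groups and classes. A \textbf{feasibility query} asks
whether a given pure assignment belongs to $Y$, and counts as one step. The
output is a description that determines the lottery without further queries.

We call $b\in \mathbb{Z}_{+}^{N\times X}$ \textbf{extendable} if $b\leq c$ for
some $c\in C$. An extendable $b$ belongs to $C$ if and only if $\sum_{x}b_{nx}=
\left\vert A_{n}\right\vert$ for all $n$. The following observation is the only
place where the proof of Theorem 1 uses general upper bounds.

\begin{lemma}
If $Y$ satisfies the general upper bounds constraint, then one feasibility query
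decides whether $b$ is extendable.
\end{lemma}

\textbf{Proof.} We may assume $\sum_{x}b_{nx}\leq \left\vert A_{n}\right\vert$
for all $n$, since otherwise $b$ is not extendable. Give $x$ to $b_{nx}$ members
of $A_{n}$, for all $n$ and $x$, and give $\mathbf{0}$ to the remaining agents.
If this assignment is feasible, then $b$ is extendable. Conversely, if $b\leq
c\left( y\right)$ with $y\in Y$, then this assignment is obtained from $y$ by
emptying some bundles and permuting within groups. Hence it is feasible.
\textbf{Q.E.D.}

\section{Ordinal Efficiency and Weak Envy-freeness}

This section proves our main result.

\begin{theorem}
Suppose that $Y$ satisfies the general upper bounds constraint. There is a
deterministic method that finds a lottery $\sigma$ over at most $d^{2}+d+1$ pure
assignments such that $\epsilon \left( \sigma \right)$ is OE, satisfies ETE and
is weakly envy-free. Moreover, $\epsilon \left( \sigma \right)$ is Pareto
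efficient and envy-free within each class for some utility functions that
represent the preference orders. The method makes at most
\begin{equation}
\left( 2\left( d+1\right) m\right) ^{2d}\left( \left\vert A\right\vert
+1\right) ^{d}\,Nm\left\lceil \log _{2}\left( \left\vert A\right\vert +1\right)
\right\rceil  \label{queries}
\end{equation}
feasibility queries, and it runs in polynomial time for every fixed $d$.
\end{theorem}

\subsection{Patterns}

Number the groups within each class, and let $j\left( n\right) \in \left\{
1,\cdots ,r\right\}$ be the position of group $n$ in its class. Let $\rho
_{n}\left( x\right) \in \left\{ 1,\cdots ,m\right\}$ be the rank of $x$ in
$\succ _{n}$, where the best bundle has rank $1$. Define
\begin{equation*}
B=m+r,\qquad e_{n}\left( x\right) =B^{j\left( n\right) }\rho _{n}\left(
x\right) ,\qquad E=mB^{r},\qquad L=r\left( E+1\right) +3.
\end{equation*}
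Note that $2\leq B\leq e_{n}\left( x\right) \leq E$.

A \textbf{request} is a pair $\left( n,x\right)$ of a group and a bundle. Given
$s\in \mathbb{Z}^{N}$, the \textbf{level} of $\left( n,x\right)$ is
$s_{n}+e_{n}\left( x\right)$. We order the requests class by class, starting
with $I_{1}$. Within a class we order them by increasing level, breaking ties by
the group index. A request is \textbf{free} if the next request belongs to the
same class and its level is higher by at most one. The order, together with the
set of free requests, is the \textbf{pattern} of $s$.

Adding a constant to all coordinates in one class does not change the pattern.
Let $\mathcal{P}$ be the set of patterns of those $s$ for which $s_{n}=0$
whenever $j\left( n\right) =1$, and $\left\vert s_{n}\right\vert \leq L$ for all
$n$. There are $\left( 2L+1\right) ^{d}$ such vectors, so $\mathcal{P}$ can be
listed in polynomial time for fixed $d$.

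\begin{lemma}
First, every pattern has at most $d$ free requests. Second, $\left\vert
\mathcal{P}\right\vert \leq \left( 2\left( d+1\right) m\right) ^{2d}$.
\end{lemma}

\textbf{Proof.} Fix $s$, and join each free request by an edge to the next
request. The resulting graph on the requests is a disjoint union of paths. An
edge joins two different groups of one class, because two levels of the same
group differ by at least $B\geq 2$. It suffices to show that class $I_{k}$
contains at most $\left\vert I_{k}\right\vert -1$ edges.

Suppose not. Viewed as edges between groups, they then contain a cycle. That is,
there are distinct groups $n_{1},\cdots ,n_{g}\in I_{k}$ with $2\leq g\leq r$,
and $g$ distinct edges, such that edge $i$ joins a request $\left(
n_{i},x_{i}\right)$ to a request $\left( n_{i+1},x_{i+1}^{\prime }\right)$.
Indices are taken modulo $g$. The two levels on each edge differ by at most one.
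When we add these differences around the cycle, the coordinates of $s$ cancel,
and we obtain
\begin{equation}
\left\vert \sum_{i=1}^{g}B^{j\left( n_{i}\right) }\left( \rho _{n_{i}}\left(
x_{i}\right) -\rho _{n_{i}}\left( x_{i}^{\prime }\right) \right) \right\vert
\leq g<B.  \label{cycle}
\end{equation}
The exponents $j\left( n_{i}\right)$ are distinct, and each coefficient is an
integer of absolute value at most $m-1\leq B-1$. Suppose that some coefficient
is non-zero, and let $j$ be the largest exponent with a non-zero coefficient.
Then the left side of (\ref{cycle}) is at least
\begin{equation*}
B^{j}-\left( B-1\right) \left( B+\cdots +B^{j-1}\right) =B,
\end{equation*}
which is impossible. Hence $x_{i}=x_{i}^{\prime }$ for all $i$. But then the $g$
edges form a cycle in the graph on the requests, a contradiction.

We turn to the second statement. The pattern of $s$ is determined by the signs
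of
\begin{equation*}
s_{n}+e_{n}\left( x\right) -s_{n^{\prime }}-e_{n^{\prime }}\left( x^{\prime
}\right) -t,
\end{equation*}
where $n<n^{\prime }$ are in the same class, $x,x^{\prime }\in X$ and $t\in
\left\{ -1,0,1\right\}$. These are at most $H=3m^{2}d\left( d+1\right) /2$
non-constant affine functions of the $d$ coordinates of $s$ that are not set to
zero. Let $f\left( H,d\right)$ be the largest number of sign vectors that $H$
affine functions can have on $\mathbb{R}^{d}$. A new function splits only the
cells that meet its zero set, each into at most three parts. Thus $f\left(
H,d\right) \leq f\left( H-1,d\right) +2f\left( H-1,d-1\right)$, and induction
gives $f\left( H,d\right) \leq \left( 2H+1\right) ^{d}$. Finally, $2H+1\leq
4\left( d+1\right) ^{2}m^{2}$. \textbf{Q.E.D.}

\subsection{Welfare maximizers}

For each pattern in $\mathcal{P}$, and each way of guessing a number in
$\left\{ 0,\cdots ,\left\vert A_{n}\right\vert \right\}$ for every free request
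$\left( n,x\right)$, we make the following \textbf{run}.

\begin{description}
\item[Step 0] Let $b=0$.

\item[Step $t=1,\cdots ,Nm$] Let $\left( n,x\right)$ be the $t$th request. If it
is free, set $b_{nx}$ to the guessed number, and abandon the run if $b$ is no
longer extendable. If it is not free, set $b_{nx}$ to the largest number for
which $b$ is extendable.
\end{description}

Let $\hat{C}\subseteq C$ consist of the final vectors of completed runs that
satisfy $\sum_{x}b_{nx}=\left\vert A_{n}\right\vert$ for all $n$. By Lemma 1 and
binary search, a step needs at most $\left\lceil \log _{2}\left( \left\vert
A\right\vert +1\right) \right\rceil$ queries. By Lemma 2, the total number of
queries is at most (\ref{queries}). No further query will be made.

Next, we define the utilities and the welfare weights. Fix an integer $M\geq
\left\vert A\right\vert +1$; for Theorem 1 we take $M=\left\vert A\right\vert
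+1$. Let
\begin{equation*}
u_{n}\left( x\right) =M^{-e_{n}\left( x\right) },\qquad \Gamma =M^{E+1},\qquad
\delta =\frac{1}{r\Gamma ^{r}},\qquad \theta _{k}=\left( \frac{\delta }{\Gamma
}\right) ^{k}.
\end{equation*}
Then $u_{n}$ represents $\succ _{n}$ and takes values in $\left( 0,1/M\right]$.
Moreover,
\begin{equation}
x\succ _{n}x^{\prime }\quad \text{implies}\quad u_{n}\left( x\right)
-u_{n}\left( x^{\prime }\right) \geq M^{-E}\left( 1-1/M\right) \geq 1/\Gamma .
\label{gap}
\end{equation}
Let $\Lambda$ be the set of $\lambda \in \mathbb{R}_{+}^{N}$ with $\sum_{n\in
I_{k}}\lambda _{n}=1$ for all $k$. It is a product of simplices and has
dimension $d$. For $\lambda \in \Lambda$, define
\begin{equation*}
w_{n}=\theta _{k}\left( \lambda _{n}+\delta \right) \text{ for }n\in I_{k},
\qquad W_{\lambda }\left( c\right) =\sum_{n=1}^{N}\sum_{x\in X}w_{n}u_{n}\left(
x\right) c_{nx}.
\end{equation*}
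All weights are positive, and $W_{\lambda }\left( c\right)$ is affine in
$\lambda$. Let $C\left( \lambda \right)$ be the set of maximizers of $W_{\lambda
}$ on $C$.

\begin{lemma}
For every $\lambda \in \Lambda$, $C\left( \lambda \right) \subseteq \hat{C}$.
\end{lemma}

\textbf{Proof.} Let $s_{n}=\left\lceil -\log _{M}w_{n}\right\rceil$. The ratio
of two weights in one class is at most $2/\delta =2r\Gamma ^{r}\leq M^{r\left(
E+1\right) +2}$. Hence two coordinates of $s$ in one class differ by at most
$L$, and the pattern of $s$ belongs to $\mathcal{P}$. We order the requests
according to this pattern, and call $w_{n}u_{n}\left( x\right)$ the
\textbf{value} of $\left( n,x\right)$. A request of level $\ell$ has a value in
$\left[ M^{-\ell },M^{-\ell +1}\right)$.

We first show that a request that is not free has a value at least $M$ times
that of any later request. Let it have level $\ell$ and belong to class $I_{k}$.
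A later request in the same class has level at least $\ell +2$, so its value is
below $M^{-\ell -1}$, as required. A request in a later class has value at most
$\theta _{k+1}\left( 1+\delta \right) /M\leq \theta _{k+1}$, whereas every value
in class $I_{k}$ is at least $\theta _{k}\delta M^{-E}=M\theta _{k+1}$.

Now let $c\in C\left( \lambda \right)$. Write $c_{t}$ for its coordinate at the
$t$th request, and $v_{t}$ for the value of that request. Consider the run with
this pattern that guesses $c_{t}$ at each free request. We show by induction
that it sets $b_{t}=c_{t}$ at Step $t$. The vector $\left( c_{1},\cdots
,c_{t},0,\cdots ,0\right)$ is extendable. Thus the claim is immediate at a free
request, and $b_{t}\geq c_{t}$ at any other request. If $b_{t}>c_{t}$, then some
$c^{\prime }\in C$ satisfies $c^{\prime }\geq \left( c_{1},\cdots
,c_{t-1},c_{t}+1,0,\cdots ,0\right)$. Since the coordinates of $c$ sum to
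$\left\vert A\right\vert <M$,
\begin{equation*}
W_{\lambda }\left( c^{\prime }\right) \geq \sum_{i\leq t}v_{i}c_{i}+v_{t}>
\sum_{i\leq t}v_{i}c_{i}+\left\vert A\right\vert \frac{v_{t}}{M}\geq W_{\lambda
}\left( c\right) .
\end{equation*}
This contradicts $c\in C\left( \lambda \right)$. Hence the run ends with $b=c$.
\textbf{Q.E.D.}

\bigskip

Thus one list, computed without reference to $\lambda$, contains every welfare
maximizer for every $\lambda$.

\subsection{Envy-free weights}

For a lottery $\tau$ over $C$, let $p_{n}$ be the distribution (\ref{marg}) that
its ETE reassignment gives to the members of $A_{n}$. Write $u_{n}\cdot p$ for
the expectation of $u_{n}$ under $p$. We call $\tau$ \textbf{$u$-envy-free} if
\begin{equation}
u_{n}\cdot p_{n}\geq u_{n}\cdot p_{n^{\prime }}\quad \text{for all distinct }
n,n^{\prime }\text{ in the same class.}  \label{ef}
\end{equation}
These are at most $d\left( d+1\right)$ inequalities, and they are linear in
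$\tau$. If the inequality for $\left( n,n^{\prime }\right)$ fails, we say that
$n$ \textbf{envies} $n^{\prime }$. The next lemma adapts the argument of Cole
and Tao (2021).

\begin{lemma}
For some $\lambda \in \Lambda$, there is a $u$-envy-free lottery over $C\left(
\lambda \right)$.
\end{lemma}

\textbf{Proof.} We first record two facts about an arbitrary $\lambda \in
\Lambda$ and an arbitrary lottery $\tau$ over $C\left( \lambda \right)$.

First, the envy relation has no cycle. Otherwise, choose one agent from each
group on a cycle. In every realization of the ETE reassignment, give each chosen
agent the bundle of the next one. This is feasible by Assumption 2. It raises
the expected utility of each chosen agent and affects nobody else. Hence it
raises the expectation of $W_{\lambda }$ above its maximum on $C$, which is
impossible.

Second, if $n$ and $n^{\prime }$ are in the same class and $w_{n}\geq \Gamma
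w_{n^{\prime }}$, then $n$ does not envy $n^{\prime }$. To see this, let $y\in Y$
with $c\left( y\right) \in C\left( \lambda \right)$, and let $a\in A_{n}$ and
$a^{\prime }\in A_{n^{\prime }}$. Suppose that $y_{a^{\prime }}\succ _{n}y_{a}$.
By (\ref{gap}), exchanging the two bundles raises the weighted utility of $a$ by
at least $w_{n}/\Gamma \geq w_{n^{\prime }}$. It lowers that of $a^{\prime }$ by
less than $w_{n^{\prime }}$. This contradicts $c\left( y\right) \in C\left(
\lambda \right)$. Hence $u_{n}\left( y_{a}\right) \geq u_{n}\left( y_{a^{\prime
}}\right)$ in every realization, and the fact follows.

Now, for $\lambda \in \Lambda$, any lottery $\tau$ over $C$ and $n\in I_{k}$,
define
\begin{equation*}
D_{n}=\sum_{n^{\prime }\in I_{k}}\max \left\{ 0,u_{n}\cdot p_{n^{\prime
}}-u_{n}\cdot p_{n}\right\} ,\qquad \bar{D}_{k}=\sum_{n^{\prime }\in
I_{k}}D_{n^{\prime }},\qquad \lambda _{n}^{\prime }=\frac{\lambda _{n}+D_{n}}{1+
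\bar{D}_{k}}.
\end{equation*}
Map $\left( \lambda ,\tau \right)$ to the set of pairs $\left( \lambda ^{\prime
},\tau ^{\prime }\right)$ in which $\tau ^{\prime }$ is a lottery over $C\left(
\lambda \right)$. This correspondence sends a compact convex set into itself,
and it has a closed graph and non-empty convex values. By Kakutani's theorem it
has a fixed point $\left( \lambda ,\tau \right)$. At this point $\tau$ is a
lottery over $C\left( \lambda \right)$, and $D_{n}=\lambda _{n}\bar{D}_{k}$ for
all $k$ and $n\in I_{k}$.

Suppose that $\bar{D}_{k}>0$ for some $k$. Then every $n\in I_{k}$ with $\lambda
_{n}>0$ envies some group. If $\lambda _{n}>0$ for all $n\in I_{k}$, the envy
relation has a cycle, contrary to the first fact. Otherwise, the smallest weight
in the class is $\theta _{k}\delta$, and the largest is at least $\theta
_{k}/r=\Gamma ^{r}\theta _{k}\delta$. List the groups of the class by decreasing
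weight. Some two consecutive weights have a ratio of at least $\Gamma$. Let $J$
be the non-empty set of groups before this gap. Each $n\in J$ has $w_{n}>\theta
_{k}\delta$, so $\lambda _{n}>0$ and $n$ envies some group. By the second fact,
that group is in $J$. Thus $J$ contains an envy cycle, again a contradiction.
Hence $\bar{D}_{k}=0$ for all $k$, and $\tau$ is $u$-envy-free. \textbf{Q.E.D.}

\subsection{The method}

\textbf{Proof of Theorem 1.} Compute $\hat{C}$, and consider the polyhedron
\begin{equation*}
\Pi =\left\{ \left( \lambda ,z\right) \in \Lambda \times \mathbb{R}\mid z\geq
W_{\lambda }\left( c\right) \text{ for all }c\in \hat{C}\right\} .
\end{equation*}
It has dimension $d+1$ and contains no line. For each vertex $\left( \lambda
,z\right)$ of $\Pi$, let
\begin{equation*}
S\left( \lambda ,z\right) =\left\{ c\in \hat{C}\mid W_{\lambda }\left( c\right)
=z\right\} ,
\end{equation*}
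and decide by linear programming whether some lottery over $S\left( \lambda
,z\right)$ satisfies (\ref{ef}). Stop at the first vertex where one does, and
take a basic feasible solution $\tau$. Its support has at most $d\left(
d+1\right) +1$ elements. Let $\sigma$ be obtained from $\tau$ by choosing one
pure assignment for each count vector in the support.

We first show that the search succeeds. Let $\lambda ^{\ast }$ be as in Lemma 4,
and let $z^{\ast }$ be the maximum of $W_{\lambda ^{\ast }}$ on $C$. By Lemma 3,
the point $\left( \lambda ^{\ast },z^{\ast }\right)$ of $\Pi$ satisfies with
equality the inequalities of all $c\in C\left( \lambda ^{\ast }\right)$. The
smallest face of $\Pi$ containing this point has a vertex $\left( \lambda
,z\right)$, and these inequalities are tight there as well. Thus $C\left(
\lambda ^{\ast }\right) \subseteq S\left( \lambda ,z\right)$, and the linear
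program at this vertex is feasible.

Next, we verify the properties of the output. Let $\left( \lambda ,z\right)$ be
the vertex at which the method stops. The elements of $S\left( \lambda ,z\right)$
maximize $W_{\lambda }$ on $\hat{C}$, and hence on $C$ by Lemma 3. So $\epsilon
\left( \sigma \right)$ maximizes, over all lotteries on $Y$, a sum of the
agents' expected utilities with positive weights. It is therefore Pareto
efficient for these utilities. Dominance weakly raises expected utility, and
strict dominance strictly raises it. Hence $\epsilon \left( \sigma \right)$ is
OE. It satisfies ETE by (\ref{marg}). By ETE and (\ref{ef}), no agent has a
higher expected utility from the distribution of another agent in her class than
from her own. In particular, $\epsilon \left( \sigma \right)$ is weakly
envy-free.

Finally, fix $d$. Then $E$ and $L$ are polynomial in $m$, so all utilities and
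all coefficients of $\Pi$ have polynomially many bits. The set $\hat{C}$ is
computed in polynomial time with at most (\ref{queries}) queries. After
eliminating one coordinate of $\lambda$ in each class, every vertex of $\Pi$ is
the solution of $d+1$ of its polynomially many inequalities taken with equality.
Hence the vertices can be listed, and the linear programs solved, in polynomial
time (Schrijver 1986). \textbf{Q.E.D.}

\bigskip

When $d=0$, there is one pattern and no free request. The single run takes the
groups one after another, and gives each group as many copies as possible of its
best bundle, then of its second best bundle, and so on. This is serial
dictatorship with consecutive equals. Thus Theorem 1 contains Theorem 2 of
Okumura (2025).

Since general upper bounds were used only in Lemma 1, we also have the following
result.

\begin{corollary}
Theorem 1 holds for every non-empty $Y$ satisfying Assumption 2 if feasibility
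queries are replaced by queries that ask whether an assignment to some of the
agents can be completed to a member of $Y$.
\end{corollary}

A larger $M$ also makes envy over first choices as small as desired.

\begin{remark}
Let $\eta >0$ and take $M\geq \max \left\{ \left\vert A\right\vert +1,1/\eta
\right\}$. Then no agent receives the first choice of another agent $a$ in her
class with a probability that exceeds that of $a$ by more than $\eta$. The
queries are unchanged, and for fixed $d$ the running time is polynomial in the
input size and $\log M$.
\end{remark}

\textbf{Proof.} Let $x$ be the first choice of group $n$. Every other bundle has
utility at most $u_{n}\left( x\right) /M$. By (\ref{ef}), $u_{n}\left( x\right)
p_{n^{\prime }}\left( x\right) \leq u_{n}\cdot p_{n}\leq u_{n}\left( x\right)
\left( p_{n}\left( x\right) +1/M\right)$. The set $\hat{C}$ does not depend on
$M$. \textbf{Q.E.D.}

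\section{Lower Bounds}

We show that neither the exponent of $\left\vert A\right\vert$ in
(\ref{queries}) can be lowered, nor weak envy-freeness be strengthened to
SD-envy-freeness. In this section each agent receives at most one object, and
she is \textbf{served} if she receives one. A method may randomize. It
\textbf{solves} a problem if, with probability at least $2/3$, it outputs an
assignment with the required properties, which we call a \textbf{solution}.

\begin{lemma}
Consider problems that differ only in their feasible sets $Y_{h}=Y_{0}\cup
Z_{h}$, $h\in \mathcal{H}$, where $Y_{0}$ and the sets $Z_{h}$ are pairwise
disjoint. Suppose that every solution for $Y_{h}$ puts positive probability on
$Z_{h}$. If a method solves all these problems with at most $Q$ queries, then
$Q\geq \frac{2}{3}\left\vert \mathcal{H}\right\vert -1$.
\end{lemma}

\textbf{Proof.} Fix the random choices of the method, and answer its first $Q$
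queries according to $Y_{0}$. These queries meet at most $Q$ of the sets $Z_{h}$.
For all other $h$, the method receives the same answers on $Y_{h}$ and gives the
same output. This output is a solution for at most one $h$, because a solution
for $Y_{h}$ meets $Z_{h}$ and no other $Z_{h^{\prime }}$. Thus the method
succeeds for at most $Q+1$ values of $h$. Averaging over its random choices
gives $Q+1\geq \frac{2}{3}\left\vert \mathcal{H}\right\vert$. \textbf{Q.E.D.}

\subsection{Weak envy-freeness}

\begin{theorem}
Fix any classes $I_{1},\cdots ,I_{K}$ and an integer $q\geq 2$. Any method that
finds a weakly envy-free OE assignment under general upper bounds needs at least
\begin{equation*}
\frac{2}{3}\prod_{k=1}^{K}\binom{q+\left\vert I_{k}\right\vert -1}{\left\vert
I_{k}\right\vert -1}-1\geq \frac{2}{3\,d!}\left( \frac{\left\vert A\right\vert
}{N}\right) ^{d}-1
\end{equation*}
queries on some problem with these classes, $\left\vert A\right\vert =N\left(
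q+1\right)$ agents and $N$ object types.
\end{theorem}

\textbf{Proof.} Each group has $q+1$ members, and there is an object type
$o_{n}$ for each group $n$. A group $n\in I_{k}$ ranks $o_{n}$ first, then the
other $o_{n^{\prime }}$ with $n^{\prime }\in I_{k}$, then $\mathbf{0}$, and then
the remaining types. In all assignments below, $o_{n}$ is given only to agents
in the class of $n$.

Let $Y_{0}$ consist of the assignments that serve at most $q$ agents in each
class and at most $Kq-1$ agents in total. Let $\mathcal{H}$ be the set of $h\in
\mathbb{Z}_{+}^{N}$ with $\sum_{n\in I_{k}}h_{n}=q$ for all $k$. Let $Z_{h}$
consist of the assignments that give $o_{n}$ to exactly $h_{n}$ agents for every
$n$. These sets are pairwise disjoint. Removing any object from a member of
$Z_{h}$ gives a member of $Y_{0}$. So $Y_{h}=Y_{0}\cup Z_{h}$ satisfies the
general upper bounds constraint, and it clearly satisfies Assumption 2. The size
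of $\mathcal{H}$ is the product in the theorem, which is at least $\left(
q+1\right) ^{d}/d!$.

By Lemma 5, it suffices to show that no solution $\sigma$ for $Y_{h}$ is
supported on $Y_{0}$. Suppose that one is. Each $y$ in its support is Pareto
efficient in $Y_{0}$. Hence $y$ gives every served agent her first choice, and
it serves exactly $Kq-1$ agents. That is, it serves $q-1$ agents in one class
and $q$ in each of the others.

Let $\pi _{a}$ be the probability that $a$ is served. We claim that $0<\pi
_{a}<1$ for all $a$. Since $q\geq 2$, some agent in the class of $a$ is served
with positive probability. If $\pi _{a}=0$, the distribution of that agent
strictly dominates the distribution of $a$, for $a$. If $\pi _{a}=1$, weak
envy-freeness forces all $q+1$ members of her group to be served with
probability one, which is infeasible. This proves the claim.

Let $P$ be the set of vectors in $\left[ 0,1\right] ^{A}$ whose sum is at most
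$q$ in each class and at most $Kq-1$ in total. The sets over which these sums
are taken are nested or disjoint, so the system is totally unimodular and $P$
has integer vertices (Schrijver 1986). Hence each point of $P$ is the vector of
service probabilities of a lottery over $Y_{0}$ in which served agents receive
their first choices.

Choose a set $S$ containing $h_{n}$ members of $A_{n}$ for each $n$. Giving its
members their first choices defines an assignment $y^{\ast }\in Z_{h}$. Take any
$y$ in the support of $\sigma$, and let $a_{0}\in S$ belong to the class in
which $y$ serves $q-1$ agents. Then $S_{0}=S\setminus \left\{ a_{0}\right\}$ has
as many members in each class as $y$ serves. Every inequality of $P$ that is
tight at $\pi$ is a class inequality or the total inequality. It is tight at
$y$, and therefore at the indicator vector $\mathbf{1}_{S_{0}}$. Consequently,
for small $t>0$,
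\begin{equation*}
\pi ^{\prime }=\frac{\pi -t\mathbf{1}_{S_{0}}}{1-t}\in P.
\end{equation*}
Choose $y^{\ast }$ with probability $t$, and a lottery implementing $\pi
^{\prime }$ otherwise. This raises the probability that $a_{0}$ receives her
first choice by $t$, and changes no other agent's distribution. Hence $\sigma$
is not OE, a contradiction. \textbf{Q.E.D.}

\bigskip

For fixed classes, Theorems 1 and 2 determine the number of queries on these
problems up to a factor of order $\log \left\vert A\right\vert$. Taking $q=2$
and $K$ classes of two groups each gives a bound of order $3^{\left\vert
A\right\vert /6}$. So exponentially many queries may be needed even if no class
has more than six agents. The difficulty remains when the constraints are
written down explicitly.

\begin{remark}
If $d$ is unbounded and $Y$ is given by a Boolean circuit, it is NP-hard to find
an explicit lottery $\sigma$ such that $\epsilon \left( \sigma \right)$ is OE and
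weakly envy-free.
\end{remark}

\textbf{Proof.} Let $\varphi$ be a formula with $K$ variables. Use the
construction above with $q=2$ and $K$ classes of two groups. Read $h\in
\mathcal{H}$ as the truth assignment in which variable $k$ is true if $h_{n}>0$
for the first group $n$ of $I_{k}$. Let $Y$ be the union of $Y_{0}$ and all
$Z_{h}$ such that $h$ satisfies $\varphi$. Membership in $Y$ can be checked in
polynomial time. By the preceding proof, a solution puts positive probability
outside $Y_{0}$ if and only if $\varphi$ is satisfiable. \textbf{Q.E.D.}

\subsection{SD-envy-freeness}

\begin{theorem}
For every $g\geq 1$, there are problems with general upper bounds, one class,
two groups of $g+1$ agents each and $2g+1$ object types, with the following
properties. Each of them has an SD-envy-free OE assignment. Any method that
finds one for each of them needs at least $\frac{2}{3}2^{g}-1$ queries on some
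of them.
\end{theorem}

\textbf{Proof.} The object types are $g$ pairs $\left\{ o_{i},o_{i}^{\prime
}\right\}$ and an additional type $o^{\ast }$. The preferences are
\begin{eqnarray*}
\succ _{1} &:&o_{1},o_{1}^{\prime },o_{2},o_{2}^{\prime },\cdots
,o_{g},o_{g}^{\prime },o^{\ast },\mathbf{0}, \\
\succ _{2} &:&o_{1}^{\prime },o_{1},o_{2}^{\prime },o_{2},\cdots ,o_{g}^{\prime
},o_{g},o^{\ast },\mathbf{0}.
\end{eqnarray*}
Let $Y_{0}$ consist of the assignments that hand out at most one object from
each pair, at most one copy of $o^{\ast }$, and at most $g$ objects in total.
For $h\in \mathcal{H}=\left\{ 1,2\right\} ^{g}$, let $Z_{h}$ consist of the
assignments that hand out, to any $g+1$ agents, one copy of $o^{\ast }$ and, for
each $i$, one copy of the object in pair $i$ that group $h_{i}$ prefers. These
sets are pairwise disjoint, and $Y_{h}=Y_{0}\cup Z_{h}$ satisfies Assumption 2
and the general upper bounds constraint.

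First, we show that $Y_{h}$ has a solution. In the following lottery, an agent
who receives an object from a pair receives the one she prefers, and recipients
are chosen uniformly within groups. With probability $1/2$, give each pair $i$
to group $h_{i}$, and give $o^{\ast }$ to a group chosen by a fair coin. With
probability $1/2$, give each pair $i$ to the other group, and do not hand out
$o^{\ast }$. Every agent receives her preferred object from each pair with
probability $1/\left( 2g+2\right)$, and all agents have the same probability of
$o^{\ast }$. Hence the lottery is SD-envy-free.

Suppose that $\sigma ^{\prime }$ gives every agent a dominating distribution.
Each agent then receives an object from the first $i$ pairs with probability at
least $i/\left( 2g+2\right)$. At most $i$ such objects are handed out, so
equality holds for all agents and all $i$. Dominance then forces every object
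from a pair to be the one its recipient prefers. In particular, the object that
group $h_{1}$ prefers in pair $1$ is handed out with probability exactly $1/2$.
All $g$ pairs are always used, so $o^{\ast }$ can be handed out only in $Z_{h}$,
and thus with probability at most $1/2$. It follows that $\sigma ^{\prime }$
gives every agent the same distribution as before. Hence the lottery is OE.

Second, suppose that a solution $\sigma$ for $Y_{h}$ is supported on $Y_{0}$. A
Pareto efficient member of $Y_{0}$ uses every pair, since an unused pair could
be given to the holder of $o^{\ast }$ or, if there is none, to an unserved
agent. Thus it does not use $o^{\ast }$, and it gives each recipient the object
she prefers in her pair. Both groups rank the first $i$ pairs above everything
else. By SD-envy-freeness, every agent therefore receives pair $i$ with
probability $1/\left( 2g+2\right)$. Let $\pi$ be the matrix of these
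probabilities, with a row for each agent and a column for each pair. Its column
sums are one, and its row sums are below $1/2$.

Choose $y^{\ast }\in Z_{h}$ that gives each pair $i$ to a member of group
$h_{i}$, and let $G$ be the zero-one matrix of its allocation of pairs. For
$t=1/\left( 2g+2\right)$, the matrix $\left( \pi -tG\right) /\left( 1-t\right)$
is non-negative, with column sums one and row sums at most one. By the
Birkhoff--von Neumann theorem, it is implemented by a lottery over $Y_{0}$ in
which each recipient gets her preferred object in the pair. Choose $y^{\ast }$
with probability $t$ and this lottery otherwise. Compared with $\sigma$, the
only change is that one agent receives $o^{\ast }$ instead of $\mathbf{0}$ with
probability $t$. This contradicts OE. Lemma 5 now gives the bound.
\textbf{Q.E.D.}

\bigskip

These problems also explain why our utilities differ across groups. Suppose that
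both groups used the same decreasing function of the rank and had equal weights.
Then every welfare maximizer would lie in $Z_{h}$, and by Lemma 5 finding one
would take exponentially many queries. Such utilities produce a tie at each of
the $g$ pairs. The utilities of Section 4 allow at most one near-tie between two
groups, whatever the weights are.

\section{Concluding Remarks}

Under general upper bounds, ETE is the first step in a sequence of fairness
guarantees that are compatible with OE in polynomial time. Each additional group
that is to be protected against envy within its class raises the exponent of the
number of agents in the query bound by one, and this cost cannot be avoided.
SD-envy-freeness is out of reach even for two groups.

Three questions remain. First, our lower bound fixes the exponent of the number
of agents, but we do not know whether the factor $m^{2d}$ in (\ref{queries}) is
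needed. Second, we do not know whether, for fixed $d$, one can obtain exact
envy-freeness for the lexicographic comparison of distributions, which lies
between the two notions studied here. Third, we have taken the reported
preferences as given, and we make no claim about the incentives created by the
method.

\section*{References}

\begin{description}
\item Aziz, H., Brandl, F. 2022. The vigilant eating rule: A general approach
for probabilistic economic design with constraints. Games and Economic Behavior
135, 168--187.

\item Aziz, H., Gaspers, S., Mackenzie, S., Walsh, T. 2015. Fair assignment of
indivisible objects under ordinal preferences. Artificial Intelligence 227,
71--92.

\item Balbuzanov, I. 2022. Constrained random matching. Journal of Economic
Theory 203, 105472.

\item Bogomolnaia, A., Moulin, H. 2001. A new solution to the random assignment
problem. Journal of Economic Theory 100, 295--328.

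\item Caragiannis, I., Hansen, K.A., Rathi, N. 2023. On the complexity of
Pareto-optimal and envy-free lotteries. arXiv:2307.12605.

\item Cole, R., Tao, Y. 2021. On the existence of Pareto efficient and envy-free
allocations. Journal of Economic Theory 193, 105207.

\item Echenique, F., Erlanson, A., Vakarova, A. 2026. Fairness and incentives in
combinatorial assignment. arXiv:2611.31557.

\item Jensen, P.M., Korte, B. 1982. Complexity of matroid property algorithms.
SIAM Journal on Computing 11, 184--190.

\item Kawase, Y., Sumita, H., Yokoi, Y. 2022. Random assignment of indivisible
goods under constraints. arXiv:2208.07666.

\item Nguyen, T., Peivandi, A., Vohra, R. 2016. Assignment problems with
complementarities. Journal of Economic Theory 165, 209--241.

\item Okumura, Y. 2025. Equal treatment of equals and efficiency in
probabilistic assignments. arXiv:2508.14522.

\item Schrijver, A. 1986. Theory of Linear and Integer Programming. Wiley.

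\item Vakarova, A. 2026. Existence and optimality of envy-free random
allocations. arXiv:2605.28263.

\item Varian, H.R. 1974. Equity, envy, and efficiency. Journal of Economic
Theory 9, 63--91.
\end{description}

\end{document}
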